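# What Can an Observation Function Make Self-Prediction Learn? A Parity Law for Latent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent self-prediction has the same stationary subspaces under every invertible observation function, which suggests that it learns the same features under all of them. We ask which features an observation function can actually make it learn. We study the linear two-timescale model on a symmetric Markov chain with distinct positive eigenvalues. With $k\ge4$ features, the answer is a parity law. Rank the eigenvectors by eigenvalue and choose any $k$ of them. If their ranks sum to a number with the parity of $1+\dots+k$, some observation function makes randomly initialized training converge to their span, with probability as close to one as desired. Otherwise the probability is zero for every observation function. We also settle the cases of one and two features, and show that the law fails for three. Consequently, under an arbitrarily strong distraction, the observation function alone can decide whether the learned value estimate is exact or identically zero.

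## 1 Introduction

Latent self-prediction trains an encoder to predict its own output at the next state, and is a standard auxiliary task in reinforcement learning (Schwarzer et al., 2021). In linear models with one-hot inputs it behaves like an eigenvector algorithm that favors large eigenvalues of the transition matrix (Tang et al., 2023).

Voelcker et al. (2024) added two structures to this model. An *observation function* replaces the one-hot inputs by the rows of an invertible matrix. A *distraction* is an independent process without reward, whose eigenvectors can crowd the useful ones out of the top eigenspace. They show that observation functions leave the stationary features of self-prediction unchanged, and argue that stability is also preserved. On that account, no way of presenting the states could make self-prediction overlook a slowly changing distraction.

We treat the observation function as something to be chosen, and ask: *(a) Which eigenspaces can it make self-prediction converge to?* *(b) How much control over the learned value function does this give?*

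In Section 3 we explain why stability depends on the observation function and define the relevant invariant. Section 4 answers (a) for every number of features except three. The answer is a zero-one law for convergence from a random initialization, so it goes beyond local stability. Section 5 answers (b), both for stand-alone feature learning and in combination with TD learning. Related work is discussed in Appendix B, and the proofs are in Appendices C and D.

## 2 Background

**Policy evaluation.** A fixed policy on $n$ states has transition matrix $P$, reward vector $r$ and value function $V=(I-\gamma P)^{-1}r$, where $0\le\gamma<1$. With a distraction, $P=P_M\otimes P_N$ and $r=r_M\otimes\mathbf 1$. We call $M$ the foreground.

**Linear self-prediction.** An observation function is an invertible matrix $\mathcal O\in\mathbb R^{n\times n}$. An encoder $\Phi\in\mathbb R^{n\times k}$, with $k<n$, produces the features $Z=\mathcal O\Phi$. Under uniform sampling the loss is $\|ZF-[PZ]_{\rm sg}\|^2$, where $[\cdot]_{\rm sg}$ stops the gradient. If the latent model $F$ is kept optimal, the encoder follows

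$$
\dot\Phi=\mathcal O^\top(PZ-ZF_\Phi)F_\Phi^\top,\qquad F_\Phi=(Z^\top Z)^{-1}Z^\top PZ. \tag{1}
$$

**Assumption 1.** The initialization is uniformly distributed among matrices with $\Phi_0^\top\Phi_0=I$.

The normal equations give $\Phi^\top\dot\Phi=0$, so orthonormality persists (Tang et al., 2023; Ni et al., 2024). The flow commutes with $\Phi\mapsto\Phi Q$ for orthogonal $Q$. It therefore defines a smooth flow on the compact manifold of $k$-dimensional subspaces.

**Assumption 2.** $P$ is symmetric and its nonzero eigenvalues are simple.

A reversible chain sampled from its stationary distribution $\pi$ reduces to the symmetric case by absorbing $\operatorname{diag}(\pi)^{1/2}$ into $\mathcal O$. We list the eigenvalues as $\lambda_1\ge\dots\ge\lambda_n$.

## 3 Formalizing the influence of observation functions

### 3.1 Observation functions as preconditioners

Let $f$ be the vector field of (1) for $\mathcal O=I$. For general $\mathcal O$, the features obey

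$$\dot Z=\mathcal O\mathcal O^\top f(Z).$$

The stationary points do not depend on $\mathcal O$. The Jacobian, however, is multiplied by a positive definite operator, whereas a change of coordinates would conjugate it. The stability argument of Voelcker et al. (2024, Proposition 3 and Lemma 6) treats the two operations as the same. Appendix A gives a six-state example in which stability changes.

### 3.2 Selectable eigenspaces

A *target* is a set $\mathcal I$ of $k$ indices of nonzero eigenvalues, and $U_{\mathcal I}$ is the span of their eigenvectors. If $P$ is positive definite then $F_\Phi$ is invertible, so these are all the stationary subspaces. Let $p_{\mathcal O}(\mathcal I)$ be the probability that $\operatorname{span}(Z_t)\to U_{\mathcal I}$.

**Definition 1.** A target is *selectable* if $\sup_{\mathcal O}p_{\mathcal O}(\mathcal I)=1$. It is *excluded* if $p_{\mathcal O}(\mathcal I)=0$ for every $\mathcal O$.

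**Definition 2.** Let $\mu_1,\dots,\mu_m$, with $m=n-k$, be the eigenvalues omitted by $\mathcal I$, and put

$$\chi(\mu)=\prod_{i\in\mathcal I}(1-\mu/\lambda_i).$$

We call $\mu_j$ *odd* if $\chi(\mu_j)<0$, that is, if an odd number of retained eigenvalues lie between $0$ and $\mu_j$. We write $\nu(\mathcal I)$ for the number of odd eigenvalues.

For positive definite $P$, counting the pairs $j<i$ with $i\in\mathcal I$ and $j\notin\mathcal I$ gives

$$
\nu(\mathcal I)\equiv\sum_{i\in\mathcal I}i-\frac{k(k+1)}2\pmod 2. \tag{2}
$$

## 4 The eigenspaces that self-prediction can learn

Assumptions 1 and 2 hold from here on.

### 4.1 Case 1: At least four features

**Proposition 1 (Parity law).** *Let $k\ge4$. A target is selectable if $\nu(\mathcal I)$ is even and excluded if $\nu(\mathcal I)$ is odd. In the even case, the observation functions can be chosen so that $U_{\mathcal I}$ is also exponentially stable.*

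For positive definite $P$, the criterion depends only on the ranks of the eigenvalues. With four features, the eigenspace $\{1,2,3,5\}$ is almost never learned, however small $\lambda_4-\lambda_5$ is and however the states are presented. The *bottom* four eigenvectors can be learned with probability $0.99$.

The obstruction is the sign of a determinant, and most of the work is in proving that there is no other. If $\mathcal O$ does not couple the omitted eigenvectors to each other, a single odd eigenvalue already makes the target unstable. For positive definite $P$ and fixed $k$, only $O(n^{k/2})$ targets have no odd eigenvalue, while about half of all $\binom nk$ targets have even $\nu$. To reach them all, we make unstable modes cancel in pairs.

The construction has three steps.

1. We mix the retained eigenvectors so that all but two latent directions relax quickly.
2. The two slow directions are governed by a $2\times2$ matrix polynomial with determinant proportional to $\chi$. We design this polynomial, and a mixing of the omitted eigenvectors, so that the odd eigenvalues stabilize one another.
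3. A conservation law extends the resulting local stability to a set of initializations of nearly full measure.

Rescaling eigenvectors without mixing them achieves none of this. If $\mathcal O$ is diagonal in the eigenbasis, the Jacobian eigenvalues have the signs of $\lambda_i(\mu_j-\lambda_i)$, as they do for one-hot inputs (Lemma 1). In contrast, rescaling is enough to move the optimum of observation reconstruction to any target, since that optimum is the top left singular space of $P\mathcal O$.

> **Insight 1 (What observations cannot change).** With at least four features, the only restriction that the transition matrix places on the learned eigenspace, across all observation functions, is one parity bit.

### 4.2 Case 2: Fewer features

With few features the cancellation can be impossible.

**Proposition 2 (One or two features).** *For every $k$, a target is selectable if $\nu(\mathcal I)=0$ and excluded if $\nu(\mathcal I)$ is odd. For $k\le2$, every target with $\nu(\mathcal I)>0$ is excluded.*

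**Proposition 3 (Four features are needed).** *Let $P$ have eigenvalues $1,\ 0.5,\ 0.3+\epsilon,\ 0.3-\epsilon,\ 0.1$. For all small $\epsilon>0$, the target $\{1,2,5\}$ is excluded, although $\nu=2$.*

The threshold in Proposition 1 is therefore sharp. We do not classify the remaining targets with $k=3$ and positive even $\nu$.

## 5 Consequences for value function learning

On the fast timescale, the TD weights are $\hat V=(Z^\top(I-\gamma P)Z)^{-1}Z^\top r$. Adding the TD loss with weight $\beta\ge0$ adds

$$
\beta\,\mathcal O^\top(r+\gamma PZ\hat V-Z\hat V)\hat V^\top \tag{3}
$$

to (1). The stand-alone setup is $\beta=0$.

**Proposition 4 (One spare feature).** *Let $P$ be positive definite, let $r$ lie in the span of $d$ eigenvectors, and let $\max(4,d+1)\le k<n-d$. For every $\beta\ge0$ and $\delta>0$ there are observation functions $\mathcal O_+$ and $\mathcal O_-$ such that each of the following holds with probability at least $1-\delta$:*

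$$Z_t\hat V_t\to V\ \text{ under }\mathcal O_+,\qquad\qquad Z_t\hat V_t\to0\ \text{ under }\mathcal O_-.$$

*For $\beta=0$ they depend on the reward only through the chosen $d$ eigenvectors.*

For a distraction, take the $d$ eigenvectors of the form $v\otimes\mathbf 1$, where $d$ is the number of foreground states. Under $\mathcal O_+$, stand-alone self-prediction then represents the value of every foreground reward exactly. It does not matter how many eigenvalues of the distraction outrank those of the foreground. Under $\mathcal O_-$, the limiting features are orthogonal to every function of the foreground. Both observation functions are invertible, and both lead to zero self-prediction loss.

> **Insight 2 (Distractions and observations interact).** Whether self-prediction is harmed by a distraction cannot be read off the spectrum of the environment. Two lossless presentations of the same environment can give opposite outcomes.

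## 6 Conclusions

Observation functions leave the stationary subspaces of latent self-prediction in place, but they have almost complete control over which one is learned. For symmetric chains with simple nonzero spectrum we determined the extent of this control for every $k\ne3$. Arguments for the robustness of self-prediction therefore need assumptions on the observations beyond invertibility. A natural next step is to find the smallest condition number at which a given target can be learned.

## A Motivating example

Every list $1=\lambda_1>\dots>\lambda_n>0$ is the spectrum of a symmetric stochastic matrix. Take $\sum_j(\lambda_j-\lambda_{j+1})\Pi_j$, where $\lambda_{n+1}=0$ and $\Pi_j$ averages coordinates $j,\dots,n$ while fixing the others.

Let the foreground have eigenvalues $1,0.45,0.25$ and the distraction $1,0.5$. The foreground subspace omits the eigenvalues $0.5,0.225,0.125$. It is unstable for one-hot inputs because $0.5>0.45$.

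Now let $\mathcal O$ act as $\left(\begin{smallmatrix}1&3/2\\0&1\end{smallmatrix}\right)$ on the eigenvectors for $0.45$ and $0.25$, and as the identity on the rest. Its condition number is $4$. The corresponding block of the latent model is $F=\left(\begin{smallmatrix}0.45&0.3\\0&0.25\end{smallmatrix}\right)$. For each omitted $\mu$, the matrix $(F-\mu I)F^\top$ has positive determinant and trace $0.355-0.7\mu>0$. The constant eigenvector contributes $1-\mu>0$. By Lemma 1, the foreground subspace is now exponentially stable.

## B Related work

The closest work is Voelcker et al. (2024), from which we take the model of observation functions and distractions. Tang et al. (2023) introduced the one-hot flow and its Lyapunov function for symmetric chains, and Khetarpal et al. (2024) extended the analysis to action-conditional models. Senge (2026, Section 10.37.5) reports that for one-hot inputs and symmetric chains, almost every trajectory converges to eigenvectors from the two ends of the spectrum. Our results describe the possible limits as the inputs vary.

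In self-supervised learning, Littwin et al. (2024) treat simultaneously diagonal covariances, which rules out the mixing used here. Ponce et al. (2025) allow general covariances but study embeddings wider than the input. Arbel et al. (2026) show that the stable equilibria of a regularized flow in function space consist of leading canonical directions. De Melo Costa et al. (2026) study the stability of the collapsed solution, including a determinant criterion. We know of no earlier classification of the subspaces that can be selected.

Several tools below are classical. Stabilizing a matrix with positive leading minors by widely separated scales is due to Fisher and Fuller (1958); see also Ballantine (1970). Lemma 3 is a nonlinear block version of that idea, in the spirit of Tikhonov (1952) and Hoppensteadt (1966). Lemma 4 uses parallel sums (Anderson and Duffin, 1969), and Lemma 6 uses a rescaled companion realization of a matrix polynomial (Kailath, 1980).

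## C Helpful definitions and lemmata

A smooth vector field *captures* a compact set $K$ if $0$ is an exponentially stable equilibrium and every solution starting in $K$ tends to $0$.

Capture persists under perturbations that vanish at $0$ and tend to zero in $C^1$ on compact sets. A quadratic Lyapunov function of the linearization remains valid on a fixed neighborhood of $0$, and solutions from $K$ enter that neighborhood in bounded time.

### C.1 Coordinates around a target

Work in an orthonormal eigenbasis in which $P=\operatorname{diag}(\Lambda,D)$, with the retained eigenvalues in $\Lambda$ and $D=\operatorname{diag}(\mu_j)$. Multiplying $\mathcal O$ on the right by an orthogonal matrix does not change the law of $Z_t$. We may therefore assume

$$\mathcal O=\begin{pmatrix}T&C\\0&S\end{pmatrix},\qquad\text{and we set}\quad F=T^{-1}\Lambda T,\quad G=SS^\top .$$

Since the retained eigenvalues are distinct, every real matrix with the eigenvalues of $\Lambda$ occurs as $F$.

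Split $\Phi$ into blocks $\Phi_1\in\mathbb R^{k\times k}$ and $\Phi_2\in\mathbb R^{m\times k}$, and use the chart $Y=\Phi_2\Phi_1^{-1}$. The target is $Y=0$. For $Y$ of any width, put

$$N=I+Y^\top Y,\qquad \mathcal N_Y(g)=(I+YY^\top)\,g\,N,\qquad K_\rho=\{Y:\det N\le\rho\}.$$

The operator $\mathcal N_Y$ is symmetric and at least the identity. The sets $K_\rho$ are compact, and $\Pr[Y_0\in K_\rho]\to1$ as $\rho\to\infty$.

For a matrix function $M(\mu)$, let $M[X]$ be the matrix whose $j$th row is $X_jM(\mu_j)$. We abbreviate $F-\mu I$ to $F-\mu$.

**Lemma 1 (Linearization and limiting flow).**

*(a) The Jacobian at $Y=0$ has the spectrum of $-\mathcal J$, where*

$$\mathcal J=(G\otimes I_k)\operatorname{diag}\big(A(\mu_1),\dots,A(\mu_m)\big),\qquad A(\mu)=(F-\mu)F^\top .$$

*(b) Suppose that the system*

$$
\dot Y=-\mathcal N_Y\big(S^\top M_Y[SY]\big),\qquad M_Y(\mu)=(F-\mu)N^{-1}F^\top, \tag{4}
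$$

*captures $K_\rho$. Then so does (1) with $\mathcal O=\operatorname{diag}(T,\varepsilon S)$, for all small $\varepsilon>0$.*

*Proof.* Let $\hat Z=\mathcal O\binom IY$, let $\hat F$ be its optimal latent model, and let $R=P\hat Z-\hat Z\hat F$. Then $F_\Phi=\Phi_1^{-1}\hat F\Phi_1$ and $\Phi_1\Phi_1^\top=N^{-1}$, so

$$\dot Y=(-Y,\ I)\,\dot\Phi\,\Phi_1^{-1}=(-Y,\ I)\,\mathcal O^\top R\,N^{-1}\hat F^\top N .$$

The normal equations read $(I,\ Y^\top)\mathcal O^\top R=0$. With $R_1,R_2$ the two blocks of $R$, they give

$$\dot Y=\mathcal N_Y\big((C^\top R_1+S^\top R_2)N^{-1}\hat F^\top\big),\qquad R_2=DSY-SY\hat F .$$

They also give $R_1=O(|Y|^2)$, and $\hat F=F$ at $Y=0$. To first order, $X=SY$ thus obeys $\dot X=-G\,A[X]$, which proves (a).

For (b), put $C=0$ and replace $S$ by $\varepsilon S$. As $\varepsilon\to0$ we have $\hat F\to F$ in $C^1$ on compact sets. Hence $\varepsilon^{-2}$ times the vector field tends to (4). ∎

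**Lemma 2 (Conservation).** *Let $\dot Y=-\mathcal N_Y(g)$. If $g$ is supported on a set $\mathcal C$ of columns, then $(N^{-1})_{\mathcal C^c\mathcal C^c}$ and $\det N/\det(I+Y_{\mathcal C}^\top Y_{\mathcal C})$ are constant. If $g$ is supported on one row, and $y$ is that row of $Y$, then $\det N/(1+|y|^2)$ is constant.*

*Proof.* Since $Y^\top(I+YY^\top)=NY^\top$, we have $\frac d{dt}N^{-1}=Y^\top g+g^\top Y$. This vanishes on $\mathcal C^c\times\mathcal C^c$. Jacobi's identity gives $\det (N^{-1})_{\mathcal C^c\mathcal C^c}=\det N_{\mathcal C\mathcal C}/\det N$. The statement for rows follows by transposition. ∎

### C.2 Ordinary differential equations with many timescales

Split a vector into blocks $\xi=(\xi_1,\dots,\xi_q)$ and put $\mathcal V_a=\{\xi_1=\dots=\xi_{a-1}=0\}$, so that $\mathcal V_{q+1}=\{0\}$. The *pivots* of a block matrix are its successive Schur complements, that is, the diagonal blocks of its block LDU factorization.

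**Lemma 3 (Separated timescales).** *Consider*

$$\dot\xi=-\mathcal N^\theta(\xi)\,\Delta\,\mathcal M^\theta(\xi)\,\Delta\,\xi,\qquad \Delta=\operatorname{diag}(\delta_1I,\dots,\delta_qI),\quad\delta_a>0.$$

*As $\theta\to\infty$, let $\delta_{a+1}/\delta_a\to0$, and let the smooth matrix fields $\mathcal N^\theta,\mathcal M^\theta$ tend to smooth fields $\mathcal N,\mathcal M$ in $C^1$ on compact sets. Suppose $\mathcal M$ has invertible pivots $\mathcal M_1,\dots,\mathcal M_q$ everywhere. Let $0\in K\subset\Omega$, with $K$ compact and $\Omega$ open. Assume for each $a$:*

1. *On $\mathcal V_{a+1}$ we have $\mathcal N_{ab}=0$ for $b\ne a$. On $\mathcal V_{a+1}\cap\Omega$, the eigenvalues of $\mathcal N_{aa}\mathcal M_a$ have positive real part.*
2. *Solutions of the $a$th layer flow $\dot\xi=-\mathcal N_{\cdot a}\mathcal M_a\xi_a$ that start in $K\cap\mathcal V_a$ stay in $\Omega$ and converge to a point of $K\cap\mathcal V_{a+1}$.*

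*Then the system captures $K$ for all large $\theta$.*

*Proof.* Put $c_a=\delta_a^2$. Terms $o(1)$ are uniform on compact sets. Factor $\mathcal M^\theta=L\operatorname{diag}(\mathcal M_a^\theta)U$, so that

$$\Delta\mathcal M^\theta\Delta=(\Delta L\Delta^{-1})\operatorname{diag}(c_a\mathcal M_a^\theta)(\Delta^{-1}U\Delta).$$

Both outer factors tend to $I$ in $C^1$. Thus $v=\Delta^{-1}U(\xi)\Delta\xi$ satisfies $|v-\xi|=o(1)|\xi|$ and

$$
\dot v=-\sum_bc_b\big(\mathcal N_{\cdot b}(v)\mathcal M_b(v)+o(1)\big)v_b. \tag{5}
$$

Near $\mathcal V_{b+1}\cap\Omega$, let $Q_b\succ0$ be the smooth solution of $(\mathcal N_{bb}\mathcal M_b)^\top Q_b+Q_b\mathcal N_{bb}\mathcal M_b=I$. Put

$$W_a=\sum_{b<a}\big(v_b^\top Q_b(v)v_b\big)^{1/2}.$$

Near a compact subset of $\mathcal V_a\cap\Omega$, this is comparable to the distance from $v$ to $\mathcal V_a$. By condition 1, the off-diagonal blocks of $\mathcal N$ in rows $b<a$ are $O(W_a)$ there. Also $\dot Q_b=O(\sum_{b'}c_{b'}|v_{b'}|)$. So for constants $\alpha,C>0$ and almost every time,

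$$\dot W_a\le-2\alpha\sum_{b<a}c_b|v_b|+(CW_a+o(1))\sum_bc_b|v_b|.$$

On a smaller neighborhood, independent of large $\theta$, this gives

$$
\dot W_a+\alpha\sum_{b<a}c_b|v_b|\le(CW_a+o(1))\sum_{b\ge a}c_b|v_b|. \tag{6}
$$

For $a=q+1$ the right side is zero. Hence $0$ is exponentially stable and attracts a neighborhood that does not depend on $\theta$.

By compactness, it remains to treat a sequence $\theta\to\infty$ with initial points tending to some $\xi^1\in K$. Let $\xi^{a+1}$ be the limit of the $a$th layer flow from $\xi^a$. This flow stays in $\mathcal V_a$ by condition 1. We claim that for each $a$ there are times, depending on $\theta$, at which $v\to\xi^a$.

Assume this for $a$, restart at those times, and use the time variable $c_at$ on a fixed interval $[0,t_*]$. While $v$ stays near the layer orbit, (6) and Grönwall's inequality give

$$W_a=o(1),\qquad \int\sum_{b<a}c_b|v_b|\,dt=o(1).$$

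The terms $b>a$ in (5) also have integral $o(1)$, because $c_b/c_a\to0$. So $v$ solves the layer equation up to an error with vanishing integral. By Grönwall's inequality again, it stays near the layer orbit and converges to it uniformly on $[0,t_*]$. Letting $t_*\to\infty$ slowly enough proves the claim for $a+1$.

Since $\xi^{q+1}=0$, the solutions enter the fixed attracting neighborhood. ∎

### C.3 Cancelling odd eigenvalues

Call a $2\times2$ matrix *good* if its $(1,1)$ entry and its determinant are positive.

**Lemma 4 (Pairing).** *Let $k\ge4$ and let $\nu>0$ be even. There are $\kappa>0$, an invertible $H\in\mathbb R^{m\times m}$, and a real $2\times2$ matrix polynomial $\mathcal B$ with row degrees at most $2$ and $k-2$, such that*

$$\det\mathcal B=\kappa\chi,\qquad \mathcal B(0)=\operatorname{diag}(1,\kappa),$$

*and every pivot of the block matrix $\big(\sum_jH_{jl}H_{jl'}\mathcal B(\mu_j)\big)_{l,l'}$ is good.*

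*Proof.* **The polynomial.** The odd eigenvalues are nonzero, hence distinct. Choose $\zeta\ne0$ strictly between their lower and upper halves, and put $\tau(\mu)=1-\mu/\zeta$. Then $\tau$ is positive on half of them and negative on the rest.

For small $\kappa$, the polynomial $\tau(\mu)(\mu^2+\kappa)-\kappa\chi(\mu)$ vanishes at $0$ and at a real point $\zeta_\kappa\to\zeta$. Write it as $bc$ with $b(\mu)=\mu(1-\mu/\zeta_\kappa)$. Then $\deg c\le k-2$, and $c(\mu)\to\mu$ coefficientwise as $\kappa\to0$. Define

$$\mathcal B(\mu)=\begin{pmatrix}1&0\\-c(0)&1\end{pmatrix}\begin{pmatrix}\tau(\mu)&b(\mu)\\c(\mu)&\mu^2+\kappa\end{pmatrix}.$$

The determinant and the value at $0$ are as claimed. The degree bound for the second row uses $k\ge4$.

Write $B_j=\mathcal B(\mu_j)$, $\tau_j=\tau(\mu_j)$ and $\chi_j=\chi(\mu_j)$. Define the bilinear form

$$\langle B,B'\rangle=\det(B+B')-\det B-\det B'.$$

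As $\kappa\to0$ we have $\mathcal B(\mu)\to\binom{\tau(\mu)}{\mu}(1,\ \mu)$, and so $\langle B_i,B_j\rangle\to(\mu_i-\mu_j)^2$. If $\mu_i=\mu_j$ with $i\ne j$, both are zero and $\langle B_i,B_j\rangle=2\kappa$. For small $\kappa$, therefore,

$$
\langle B_i,B_j\rangle>0\qquad(i\ne j). \tag{7}
$$

**Pivots within a group.** We take $H$ block diagonal over groups of eigenvalues. Label a group $1,\dots,p$, choose weights $\omega_j>0$, and put $\Sigma_l=\sum_{j\le l}\omega_jB_j$. The columns of its block of $H$ are $h_p,\dots,h_1$ in this order, where

$$h_l=(\sqrt{\omega_1},\dots,\sqrt{\omega_l},0,\dots,0)^\top.$$

The first pivot is $\Sigma_p$. The vectors $h_p,\dots,h_l$ have the same span as $h_l,e_{l+1},\dots,e_p$, and these coordinate vectors are not coupled to $h_l$ or $h_{l-1}$. If the partial sums are invertible, the pivot for $h_{l-1}$ is thus

$$
\Sigma_{l-1}-\Sigma_{l-1}\Sigma_l^{-1}\Sigma_{l-1}
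=\big(\Sigma_{l-1}^{-1}+(\omega_lB_l)^{-1}\big)^{-1}
=\frac{\omega_l^2\kappa\chi_l\,\Sigma_{l-1}+\omega_l(\det\Sigma_{l-1})B_l}{\det\Sigma_l}. \tag{8}
$$

Its determinant is $\omega_l^2\kappa\chi_l\det\Sigma_{l-1}/\det\Sigma_l$.

**Odd eigenvalues.** Group them in pairs with $\tau_1>0>\tau_2$, and take $\omega_1=1$. Then

$$\det\Sigma_2=\kappa\chi_1+\omega_2\langle B_1,B_2\rangle+\omega_2^2\kappa\chi_2 .$$

For small $\kappa$, this changes from negative to positive at a point $\omega_*>0$ of order $\kappa$. Take $\omega_2$ slightly above $\omega_*$. Then $\Sigma_2$ is good, since $\tau_1+\omega_2\tau_2>0$. The pivot (8) has positive determinant because $\chi_1\chi_2>0$. Its $(1,1)$ entry has the sign of $\omega_2\chi_2\tau_1+\chi_1\tau_2$, which is positive for small $\kappa$. Now fix $\kappa$.

**The other eigenvalues.** Append all eigenvalues with $\chi_l>0$ to one of the pairs, as $l=3,\dots,p$, and set $\omega_l=\sqrt{\det\Sigma_{l-1}}$ recursively. By (7),

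$$\det\Sigma_l=\det\Sigma_{l-1}+\omega_l\langle\Sigma_{l-1},B_l\rangle+\omega_l^2\kappa\chi_l>0.$$

As $\omega_2\downarrow\omega_*$, every $\omega_l$ with $l\ge3$ tends to zero, and $(\Sigma_l)_{11}\to\tau_1+\omega_*\tau_2>0$ for $l\ge2$. So $\Sigma_p$ is good. For $l\ge3$ the pivot (8) has positive determinant, and its $(1,1)$ entry has the sign of $\kappa\chi_l(\Sigma_{l-1})_{11}+\omega_l\tau_l$. This is positive once $\omega_2$ is close enough to $\omega_*$. ∎

**Lemma 5 (The slow system).** *Let $s=1$ if $\nu=0$, and let $s=2$ if $k\ge4$ and $\nu>0$ is even. For every $\rho\ge1$ there are an invertible $S$ and a real $s\times s$ matrix polynomial $\mathcal A$ such that*

$$
\dot Y=-\mathcal N_Y\big(S^\top\mathcal A[SY]\,\mathcal A(0)^\top\big),\qquad Y\in\mathbb R^{m\times s}, \tag{9}
$$

*captures $K_\rho$. Moreover, $\det\mathcal A$ is a nonzero constant multiple of $\chi$, and for $s=2$ the row degrees are at most $2$ and $k-2$.*

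*Proof.* For $s=1$ take $\mathcal A=\chi$ and $S=I$. The positive definite form $Y^\top\chi(D)Y$ decays exponentially along every solution.

For $s=2$ take $\mathcal B$ and $H$ from Lemma 4, and put

$$\mathcal A=\Delta_\eta\,\mathcal B\,\mathcal B(0)^{-1/2},\qquad \Delta_\eta=\operatorname{diag}(1,\eta),\qquad S=H\operatorname{diag}(\theta^{-1},\dots,\theta^{-m}).$$

Then $\mathcal A(\mu)\mathcal A(0)^\top=\Delta_\eta\mathcal B(\mu)\Delta_\eta$. We apply Lemma 3 with the rows of $Y$ as blocks. A zero row of $Y$ is decoupled in $\mathcal N_Y$, as condition 1 requires.

Let $\Omega=\{\det N<\rho(2+b_*^2)\}$. The constant $b_*$ is determined below and depends only on $\rho$ and the pivots in Lemma 4.

Because those pivots are good, each pivot of the present system acts on its row $y$ as

$$y\mapsto y\,L_\eta\operatorname{diag}(d_1,\eta^2d_2)\,U_\eta .$$

Here $d_1,d_2>0$ are independent of $\eta$, and $L_\eta,U_\eta=I+O(\eta)$ are lower and upper unitriangular. Choose $\eta\in(0,1]$ so small that $\|U_\eta NL_\eta-N\|_{\rm op}\le\frac12$ on $\Omega$ for every pivot. Put

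$$u=yL_\eta,\qquad g=(d_1u_1,\ \eta^2d_2u_2),\qquad E=d_1u_1^2+\eta^2d_2u_2^2 .$$

Absorb the factor $1+|y|^2$ into time. The layer flow then gives $\dot u=-gU_\eta NL_\eta$, so inside $\Omega$

$$
-\dot E\ge gNg^\top\ge|g|^2. \tag{10}
$$

With $N$ frozen, this proves the spectral part of condition 1.

For condition 2, start in $K_\rho$. Lemma 2 gives $\det N\le\rho(1+|y|^2)$. Since $N\succeq I+y^\top y$, it follows that $N\preceq\rho(I+y^\top y)$. In particular $N_{22}\le\rho(1+u_2^2)$, because $u_2=y_2$. By Cauchy–Schwarz and (10),

$$|\dot u_2|\le2\sqrt{N_{22}}\sqrt{gNg^\top}\le2\sqrt{\rho(1+u_2^2)}\;\frac{-\dot E}{|g|}.$$

As long as $d_1u_1^2\ge E/2$, we have $|g|\ge\sqrt{d_1E/2}$. During this initial phase, $\operatorname{arsinh}u_2$ therefore changes by at most $4\sqrt{2\rho E(0)/d_1}$. If the phase ends at time $t_1$, then $E(t_1)\le2\eta^2d_2u_2(t_1)^2$, so $|u_2|\le\sqrt2\,|u_2(t_1)|$ afterwards. At all times $u_1^2\le E(0)/d_1$.

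The initial data and $E(0)$ are bounded uniformly in $\eta\le1$. These estimates therefore give $|y|\le b_*$ for a constant independent of $\eta$ and $\Omega$, and we use this constant to define $\Omega$. The solution then stays in a compact subset of $\Omega$. By (10), $y\to0$ exponentially, so $Y$ converges, and its limit has $\det N\le\rho$. Lemma 3 now applies for large $\theta$. ∎

### C.4 Realizing the slow system

**Lemma 6 (Lifting).** *Let $k\ge2$, and let $\mathcal A,S,\rho$ be as in Lemma 5. There is a real $F$ with the eigenvalues of $\Lambda$ for which (4) captures $K_\rho\subset\mathbb R^{m\times k}$.*

*Proof.* **The latent model.** Put $k_1=k$ if $s=1$, and $(k_1,k_2)=(2,k-2)$ if $s=2$. Write row $p$ of $\mathcal A$ as $\sum_{d\le k_p}a_{p,d}\mu^d$, and let $L$ have rows $a_{p,k_p}$. It is invertible because $\det\mathcal A$ has degree $k$. Multiplying $\mathcal A$ on the right by an orthogonal matrix leaves (9) unchanged, so we may take $L$ upper triangular.

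Index the $k$ columns by $(p,i)$ with $1\le i\le k_p$. Call a column *first* if $i=1$, *last* if $i=k_p$, and *fast* if it is not last. Every first column is fast.

Give the fast columns weights $t_{p,i}=\theta^{\alpha_{p,i}}$, where $\theta$ is a new large parameter, $\alpha_{p,1}>\alpha_{p,2}>\dots>0$ and $\sum_i\alpha_{p,i}=1$. The exponents are all distinct unless $k_1=k_2=2$. Put $\pi_{p,i}=t_{p,1}\cdots t_{p,i-1}$, so that $\pi_{p,k_p}=\theta$.

For a row vector $x$, let $\tilde x$ agree with $x$ except that $\tilde x_{\rm first}=-x_{\rm first}L^{-1}$. Define $F$ by

$$(xF)_{p,i+1}=t_{p,i}\tilde x_{p,i},\qquad (xF)_{\rm first}=\sum_{p,i}\frac{\tilde x_{p,i}}{\pi_{p,i}}\,a_{p,k_p-i}.$$

The non-first entries of $x(F-\mu)$ are $z_{p,i}=t_{p,i}\tilde x_{p,i}-\mu x_{p,i+1}$. Solving for $\tilde x$ gives

$$\tilde x_{p,i}/\pi_{p,i}=\theta^{-1}\mu^{k_p-i}x_{p,k_p}+o(1)z,$$

where $o(1)z$ denotes a linear function of $z$ whose coefficients vanish as $\theta\to\infty$. Since $-\mu x_{\rm first}=\mu\tilde x_{\rm first}L$,

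$$
\big(x(F-\mu)\big)_{\rm first}=\theta^{-1}x_{\rm last}\mathcal A(\mu)+o(1)z. \tag{11}
$$

Taking $z=0$ shows that each of the $k$ roots of $\chi$ is an eigenvalue of $F$.

**Separating the scales.** On the fast columns let $\mathbf t=\operatorname{diag}(t_{p,i})$, and let $\tilde L$ be the matrix of $x\mapsto\tilde x$. Since $L$ is upper triangular and $t_{1,1}$ is a largest weight, $\mathbf t^{-1}\tilde L\mathbf t$ tends to an invertible matrix $\Gamma$. With $x^+_{p,i}=x_{p,i+1}$ we have

$$z=\big(x_{\rm fast}-\mu x^+\mathbf t^{-1}\tilde L^{-1}\big)\,\mathbf t\,\big(\mathbf t^{-1}\tilde L\mathbf t\big).$$

Together with (11), this gives

$$F-\mu=C_\theta(\mu)\,\Delta\,\big(\Theta(\mu)+o(1)\big),\qquad\Delta=\operatorname{diag}(\mathbf t,\theta^{-1}I_s),$$

where $C_\theta(\mu)\to I$ and $C_\theta(0)=I$. The matrix $\Theta(\mu)$ maps the fast columns to the non-first columns by $\Gamma$, and the last columns to the first columns by $\mathcal A(\mu)$.

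In the coordinates $\xi=S^{-1}C_\theta[SY]$, which tend to $Y$, system (4) has the form of Lemma 3. The limiting fields are $\mathcal N_Y$ and

$$\mathcal M(Y):\ \xi\mapsto S^\top\big(\Theta(\cdot)N^{-1}\Theta(0)^\top\big)[S\xi].$$

The blocks are the groups of fast columns of equal weight, in decreasing order, followed by the last columns. We take $\Omega$ to be the whole space. Zero columns of $Y$ are decoupled in $\mathcal N_Y$.

**Fast blocks.** The fast-by-fast part of $\Theta(\mu)N^{-1}\Theta(0)^\top$ is positive definite and independent of $\mu$. The pivot for a fast block $\mathcal C$ is therefore $Y_{\mathcal C}\mapsto S^\top SY_{\mathcal C}\,\Xi(Y)$, with $\Xi(Y)\succ0$. Condition 1 holds because a product of two positive definite operators has positive eigenvalues.

Along the layer flow, $\Xi$ stays a positive multiple of its initial value $\Xi_0$. This is trivial if $\mathcal C$ is one column. Otherwise $k_1=k_2=2$ and $\Xi=\Gamma(N^{-1})_{\mathcal C^c\mathcal C^c}\Gamma^\top$, which is constant by Lemma 2.

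The layer flow is thus a positive multiple of $-\mathcal N_Y(\nabla E)$ for the form $E=\operatorname{tr}(Y_{\mathcal C}^\top S^\top SY_{\mathcal C}\Xi_0)$. So $Y_{\mathcal C}$ is bounded, and by Lemma 2 so is $Y$. The multiple is then bounded below, $E$ decays exponentially, and $Y$ converges. By Lemma 2, $\det N$ at the limit is at most its initial value. This is condition 2.

**The last block.** Eliminating the fast columns from $\Theta(\mu)N^{-1}\Theta(0)^\top$ leaves

$$\mathcal A(\mu)\,(N_{\rm first,first})^{-1}\mathcal A(0)^\top .$$

When the fast columns of $Y$ vanish, $N_{\rm first,first}=I$. The last layer flow is therefore exactly (9), and Lemma 5 gives both conditions.

Basins of attraction are open, so (9) also captures $K_{\rho'}$ for some $\rho'>\rho$. Apply Lemma 3 to $K_{\rho'}$, which for large $\theta$ contains the image of $K_\rho$ in the coordinates $\xi$. ∎

## D Proofs of main results

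### Proofs for Section 4

We use the following consequence of the stable manifold theorem (Lee et al., 2019, Theorem 2). For a $C^1$ diffeomorphism of a manifold, the points that converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Applied to the time-one map, it shows that $p_{\mathcal O}(\mathcal I)=0$ whenever $\mathcal J$ has an eigenvalue with negative real part.

**Proof of Propositions 1 and 2.**

*Selectability.* Suppose $\nu=0$, or $k\ge4$ and $\nu$ is even. Given $\delta>0$, choose $\rho$ with $\Pr[Y_0\in K_\rho]\ge1-\delta$. For $k\ge2$, Lemmas 5 and 6 give $S$ and $F$ such that (4) captures $K_\rho$. For $k=1$ and $S=I$, system (4) is $\dot Y=-F^2(I+YY^\top)\chi(D)Y$, along which $Y^\top\chi(D)Y$ decays exponentially. In both cases Lemma 1(b) gives an observation function for which the target is exponentially stable and $p_{\mathcal O}(\mathcal I)\ge1-\delta$.

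*Odd $\nu$.* Since $\det A(\mu)=(\det F)^2\chi(\mu)$,

$$\det\mathcal J=(\det G)^k(\det F)^{2m}\prod_j\chi(\mu_j).$$

This has sign $(-1)^\nu$. For odd $\nu$, the matrix $\mathcal J$ has a negative eigenvalue.

*The case $k\le2$, $\nu>0$.* Take a singular value decomposition $F=O_1\Sigma O_2^\top$ and put $Q=O_1^\top O_2$. After a similarity that does not depend on $\mu$,

$$A(\mu)=\Sigma^2-\mu\Sigma^{1/2}Q\Sigma^{1/2}.$$

Let $J=I$ if $k=1$ or $\det Q=-1$, and let $J=\operatorname{diag}(1,-1)$ otherwise. Then $A(\mu)J$ is symmetric, and so is

$$\mathcal H(z)=z\,G^{-1}\otimes J+\operatorname{diag}\big(A(\mu_j)J\big)=(G^{-1}\otimes I)(z+\mathcal J)(I\otimes J).$$

If $J=I$, then $\mathcal H(z)$ is positive definite for large $z$, while $\mathcal H(0)$ has a block with negative determinant.

Otherwise $\det F>0$, so $\{\chi<0\}$ is the interval between the two retained eigenvalues. On this interval $A(\mu)J$ has positive determinant, so it is definite with a fixed sign. Where $\chi>0$ it has signature zero. Thus $\mathcal H(0)$ has signature $\pm2\nu\ne0$, while $\mathcal H(z)$ has signature zero for large $z$.

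In both cases $\mathcal H(z)$ is singular for some $z>0$, and $-z$ is an eigenvalue of $\mathcal J$. ∎

**Proof of Proposition 3.** Let $\mu,\mu'$ be the omitted eigenvalues, with $\epsilon\le0.05$, and put $A=A(\mu)$ and $A'=A(\mu')$. Let $e_p$ denote the $p$th elementary symmetric function of the eigenvalues of a matrix. If $\mathcal J$ has no eigenvalue with negative real part, then all $e_p(\mathcal J)$ and $e_p(\mathcal J^{-1})$ are nonnegative. We show that one of them is negative.

Norms are Frobenius norms. Schur's inequality gives $\|F\|^2\ge1.26$, and $\operatorname{tr}F=1.6$. For $x\in[0.25,0.35]$, therefore,

$$
e_1(A(x))=\|F\|^2-1.6x\ge\tfrac12\|F\|^2,\qquad e_3(A(x))<0. \tag{12}
$$

For a fixed diagonal of $G$ and $p\le3$, the function $e_p(\mathcal J)$ is an even polynomial of degree at most three in $G_{12}$. It is thus affine in $G_{12}^2$. To prove it negative, it suffices to check diagonal and rank-one $G$. The same holds for $e_p(\mathcal J^{-1})$ as a function of $G^{-1}$. Denote the diagonals of $G$ and $G^{-1}$ by $(g,g')$ and $(h,h')$, scaled so that $h+h'=1$.

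*Case 1: $e_2(A),e_2(A')>0$.* Both $A^{-1}$ and $A'^{-1}$ have negative trace, so $e_1(\mathcal J^{-1})<0$.

*Case 2: $e_2(A),e_2(A')\le0$.* For diagonal $G$,

$$e_3(\mathcal J)=g^3e_3(A)+g^2g'e_2(A)e_1(A')+gg'^2e_1(A)e_2(A')+g'^3e_3(A')<0.$$

For rank-one $G$ it equals $\det(gA+g'A')$, which is negative by (12).

*Case 3: $e_2(A)\le0<e_2(A')$, after relabeling.* Cayley–Hamilton gives

$$\operatorname{adj}(F-x)=\operatorname{adj}F+x(F-\operatorname{tr}F)+x^2I.$$

Since $e_2(A)=\operatorname{tr}\big((\operatorname{adj}F)^\top\operatorname{adj}(F-\mu)\big)\le0$, Cauchy–Schwarz yields $\|\operatorname{adj}F\|\le C\|F\|$. Hence $\|(F-x)^{-1}\|\le C'\|F\|$ on $[0.25,0.35]$, with absolute constants.

For diagonal $G^{-1}$,

$$e_2(\mathcal J^{-1})=h^2\frac{e_1(A)}{e_3(A)}+h'^2\frac{e_1(A')}{e_3(A')}+hh'\frac{e_2(A)e_2(A')}{e_3(A)e_3(A')}<0.$$

In the rank-one case it equals $e_2(hA^{-1}+h'A'^{-1})=\operatorname{tr}M/\det M$, where $x=h\mu'+h'\mu$ and

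$$M=(F-\mu)(F-\mu')(F-x)^{-1}F^\top=A(\mu+\mu'-x)+(x-\mu)(x-\mu')(F-x)^{-1}F^\top.$$

The first expression gives $\det M<0$. The second gives $\operatorname{tr}M\ge(\frac12-C'\epsilon^2)\|F\|^2$, which is positive for small $\epsilon$, uniformly in $\mathcal O$. ∎

### Proofs for Section 5

**Proof of Proposition 4.** Let $\mathcal R$ index the $d$ eigenvectors. The hypothesis gives $n\ge2d+2$, so $\mathcal R^c$ contains both an even and an odd index. By exchanging these two, subsets of $\mathcal R^c$ of any size from $1$ to $n-d-1$ attain both parities of the index sum. By (2), there are targets $\mathcal I_+\supset\mathcal R$ and $\mathcal I_-\subset\mathcal R^c$ of size $k$ with even $\nu$.

The estimate $Z\hat V$ is a continuous function of $\operatorname{span}(Z)$. It equals $V$ at $U_{\mathcal I_+}$, which contains $V$. It equals $0$ at $U_{\mathcal I_-}$, which is orthogonal to $r$. Proposition 1 therefore proves the case $\beta=0$, with flows that capture a set $K_\rho$ of probability at least $1-\delta$.

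The term (3) is annihilated by $\Phi^\top$ and commutes with $\Phi\mapsto\Phi Q$, so it defines a smooth vector field on subspaces. It vanishes at $U_{\mathcal I_+}$, where the TD error is zero, and at $U_{\mathcal I_-}$, where $\hat V=0$. Replacing $\mathcal O$ by $c\,\mathcal O$ leaves (3) unchanged and multiplies (1) by $c^2$. After rescaling time, (3) is a perturbation of size $O(\beta/c^2)$ that fixes the target. For large $c$, the joint flow still captures $K_\rho$. ∎

## E Limitations

**Limitations of the model.** The results concern linear encoders, a fixed policy, an optimal latent model, continuous time and orthonormal initialization. We do not treat non-reversible chains or repeated nonzero eigenvalues, and we report no experiments.

**Limitations of the results.** The classification is incomplete for $k=3$. The constructed observation functions use the eigenvectors of $P$ and can be very badly conditioned. We give no bound on their condition number or on the convergence time, so the results show what is possible and say nothing about typical observations. In Proposition 4, the scale of $\mathcal O$ grows with $\beta$, which makes self-prediction dominate the TD term. The proposition does not describe a fixed observation function with a large TD weight.
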